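\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{\indent\sc Theorem}
\newtheorem{corollary}{\indent\sc Corollary}
\newtheorem{lemma}{\indent\sc Lemma}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\M}{\mathcal M}
\newcommand{\Ms}{\mathcal M_\star}
\newcommand{\Mh}{\widehat{\mathcal M}}
\newcommand{\Sp}{\mathcal S}
\newcommand{\bX}{\mathbf X}
\newcommand{\bB}{\mathbf B}

\begin{document}

\title{\bf A Jump in the Minimum Model Size for Sure Screening in Sparse Additive Models with Unknown Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sure screening is meant to leave fewer variables than observations without losing an active one. We ask when this is possible in an additive model if nothing is assumed about marginal signals. The model has at most $s=n^a$ active components, $0<a<1$, of smoothness $d>1/2$ and norm at least $\delta=n^{-\kappa}$. The noise is Gaussian, $p\ge n$ and $\log p=n^{o(1)}$. The design is unknown, with marginal densities and sparse eigenvalues bounded above and below. Put $\tau^2=s(s/n)^{2d}$ and ignore factors $n^{o(1)}$. If $\delta^2$ exceeds both $\tau^2$ and $n^{-4d/(4d+1)}$, iterated nonparametric screening is sure with $s\log^2n$ variables. Otherwise, in the worst case, a rule that keeps a given fraction of the variables succeeds with probability asymptotically at most that fraction. A bound $\Lambda\ge2$ on the largest eigenvalue of the whole design does not remove the jump: for $\delta<\tau$, at least $\min\{p,\Lambda n\min(\tau^2/\delta^2,s)\}$ variables must be kept. When pairwise maximal correlations are at most $s^{-1/2}$, an augmented screening procedure attains this bound on an explicit range of $\delta$. On that range the minimum model size is $\min(p,\Lambda n\tau^2/\delta^2)$.
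\end{abstract}

\section{Introduction}

Fan and Lv (2008) proposed to treat a regression with very many covariates in two stages. A crude first stage reduces the number of variables from $p$ to less than the sample size $n$, while keeping every active variable. A refined method then finishes the selection. The first stage is allowed many false selections, so one expects it to work for weaker signals than the second.

Fan, Feng and Song (2011) carried this program to additive models. Their nonparametric independence screening is sure when every active variable has a large marginal regression $E(Y|X_j)$. The size of the selected model is then bounded by the largest eigenvalue of the design divided by the squared signal. They stressed that spline approximation error affects the distinguishable signal, and they compared methods by the \emph{minimum model size} needed to cover the active set. For variables with no marginal signal they proposed an iteration, without theory. Guarantees for forward and iterative screening are given by Wang (2009) and Zhang, Jiang and Lan (2018) for linear models, and by Zhong, Duan and Zhu (2020) for additive models.

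These results are sufficient conditions for particular algorithms. The known necessary conditions mostly concern noise. A component of smoothness $d$ is undetectable when its squared norm is below $\rho^2=n^{-4d/(4d+1)}$ (Ingster, 1993). Related high dimensional results, for white noise or a known design density, are in Gayraud and Ingster (2012) and Comminges and Dalalyan (2012). Zhu (2026) gives a lower bound for lists of prescribed size in a linear continuous-time model. The work closest to ours is Wahl (2014), on exact selection by exhaustive search in additive models with dependent random design. With $s$ active components, his conditions require, among other things, a squared signal above
\[
\tau^2=s\,(s/n)^{2d},
\]
up to logarithms. This is the squared error left when $n$ spline coefficients are shared among $s$ components. He notes that the requirement has no counterpart in white noise. It is natural to hope that a screening rule can avoid it by keeping a few more variables.

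We show that it cannot, and we find how many more are needed. We take $s$ and the minimum signal $\delta$ to be powers of $n$, with Gaussian noise and $\log p=n^{o(1)}$. The design is unknown and has marginal densities and sparse eigenvalues bounded above and below. Up to factors $n^{o(1)}$, the results are as follows.
\begin{enumerate}
\item Screening is all or nothing. Above $\max(\rho,\tau)$, a list of $s\log^2n$ variables suffices. Below it, no rule can discard a fixed fraction of the variables and remain sure.
\item If the largest eigenvalue of the whole design is at most $\Lambda\ge 2$ and $\delta<\tau$, a sure rule needs $\min\{p,\Lambda n\min(\tau^2/\delta^2,s)\}$ variables. Even for bounded $\Lambda$, the minimum model size thus jumps from $s$ past $n$.
\item If also the pairwise maximal correlations are at most $s^{-1/2}$, this bound is attained on an explicit range of $\delta$ below $\tau$, in time linear in $p$. The procedure adds the variables that depend on those already selected, whether or not they appear related to $Y$.
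\end{enumerate}

The lower bound is the main contribution. It is known that an unknown covariance makes functionals of a Gaussian linear model hard to estimate when the dimension exceeds $n$; see Verzelen and Gassiat (2018), Kong and Valiant (2018) and Lu (2026). Products of Gram matrices, which underlie our construction, appear in the estimators of Robins et al.\ (2008) and Kong and Valiant (2018). Those lower bounds compare two hypotheses. For screening, the same $s$ covariates must be able to mask any one of more than $n$ candidates, and the covariates must not reveal which. We achieve this with a design that does not depend on the active set at all.

Section 2 describes the procedures and Section 3 states the results. Section 4 constructs the least favourable models. Section 5 discusses what remains open, and Section 6 contains the proofs.

\section{Iterative and augmented nonparametric screening}

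We observe $n$ independent copies of $(\bX,Y)$, where $\bX\in[0,1]^p$ and
\[
Y=m(\bX)+\varepsilon,\qquad m(\bX)=m_0+\sum_{j\in\Ms}m_j(X_j).
\]
Fix $a\in(0,1)$, $\kappa>0$ and $d=r+\alpha>1/2$, with $r\ge0$ an integer and $\alpha\in(0,1]$. Throughout the paper
\begin{equation}\label{regime}
s=\lfloor n^a\rfloor,\qquad \delta=n^{-\kappa},\qquad p\ge n,\qquad \ell:=\log p=n^{o(1)}.
\end{equation}
We write $x\ll y$ if $x\le n^{-c}y$ for some $c>0$ and all large $n$.

For $K$ a power of two, let $\Sp_K$ be the piecewise polynomials of degree at most $r$ on $K$ equal intervals. Let $\Sp_K(\M)$ be the span of the constants and the functions $f(X_j)$, $f\in\Sp_K$, $j\in\M$. Put $\tau_K^2=sK^{-2d}$. We use two resolutions, one for adjustment and one for scoring:
\[
K_0\asymp n/(s\ell^{10}),\qquad K_1\asymp(\ell/\delta)^{1/d}.
\]
Split the sample into batches of size $n_0=\lfloor n/\ell^3\rfloor$. Each batch is used once.

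\begin{enumerate}
\item[Step 1:] (Scores given $\M$.) Fit $Y$ by least squares over $\Sp_{K_0}(\M)$ on one batch, and compute the residual vector $\mathbf e$ on a second batch. Let $\bB_1,\bB_2$ be the two design matrices and $\Omega=I+\bB_2(\bB_1^T\bB_1)^{-1}\bB_2^T$. Let $P_j$ be the projection onto the empirically centered functions in $\Sp_{K_1}(\{j\})$ on the second batch. Set
\[
Q_j=n_0^{-1}\{\|P_j\mathbf e\|^2-\tr(P_j\Omega)\}.
\]
If the inverse does not exist, set $Q_j=0$.

\item[Step 2:] (Iteration.) Start from $\M=\emptyset$. Run Step 1 and add the $s$ variables outside $\M$ with the largest scores. Do this $T=\lfloor\log^2n\rfloor-1$ times and call the result $\M_T$.

\item[Step 3:] (Dependence scores.) Evaluate a Lebesgue-orthonormal basis of $\Sp_K$ at $X_j$ to get a vector $B_j^K$. Stack these over $j\in\M_T$ to get $B^K$. For dyadic $K$ from $K_0$ to the first $K_*\ge K_0$ with $\tau_{K_*}\le\delta/\ell$, we estimate
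\[
\omega_{jK}=\|\cov(B_j^{K_1},B^K)\|_F^2 .
\]
Pair the observations in a batch and average $\frac12(\Delta B_j^{K_1})(\Delta B^K)^T$ over the pairs, where $\Delta$ is the difference within a pair. Take the Frobenius inner product of the averages from two batches. Let $\hat\omega_{jK}$ be the median of $\lceil\ell^2\rceil$ independent such products.

\item[Step 4:] (Augmentation.) Run Step 1 once more with $\M=\M_T$, and return
\[
\M^+=\M_T\cup\{j:Q_j\ge\delta^2/\ell\}\cup\{j:\max_K\tau_K^2\hat\omega_{jK}\ge\delta^2/\ell^4\}.
\]
\end{enumerate}

Steps 1 and 2 are a sample-split form of the iterations of Fan and Lv (2008) and Fan, Feng and Song (2011). Step 3 does not use the response. It finds the variables whose signal could be cancelled by the part of $m$ that the splines have missed. The total cost is linear in $p$ and polynomial in $n$.

\section{Sure Screening Properties}

\subsection{Preliminaries}

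We use the following conditions, in which $C_0>0$ and $\lambda>1$ are fixed.
\begin{itemize}
\item[A.] Each $m_j$ and its first $r$ derivatives are bounded by $C_0$, and $|m_j^{(r)}(x)-m_j^{(r)}(y)|\le C_0|x-y|^\alpha$.
\item[B.] Each $X_j$ has a density with values in $[1/2,2]$.
\item[C.] $|\Ms|\le s$, and $\var\{m_j(X_j)\}\ge\delta^2$ for $j\in\Ms$.
\item[D.] For all sets $\mathcal A$ with $|\mathcal A|\le s\log^2n$ and all square integrable $f_j$,
\[
\lambda^{-1}\sum_{j\in\mathcal A}\var f_j(X_j)\le\var\sum_{j\in\mathcal A}f_j(X_j)\le\lambda\sum_{j\in\mathcal A}\var f_j(X_j).
\]
\item[E.] $\varepsilon$ is $N(0,1)$ and independent of $\bX$.
\end{itemize}
Conditions A and C concern the components, not the marginal regressions. Condition D is the usual sparse eigenvalue condition. For a Gaussian copula it follows from the same condition on the correlation matrix (Guo and Zhang, 2019). Two more conditions appear in some statements.
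\begin{itemize}
\item[F.] $\var\sum_{j=1}^pf_j(X_j)\le\Lambda\sum_{j=1}^p\var f_j(X_j)$ for all $f_j$, where $\Lambda=\Lambda_n\ge2$.
\item[G.] $|\mathrm{corr}\{f(X_j),g(X_k)\}|\le s^{-1/2}$ for all $j\ne k$ and all $f,g$.
\end{itemize}
Condition F is void when $\Lambda=p$.

Below, $c$ and $C$ are positive constants that depend only on fixed parameters, and $\|f\|^2=Ef(\bX)^2$. Define the marginal utility
\[
\chi_j(f)=\sup\{\cov(f(\bX),g(X_j)):g\in\Sp_{K_1},\ \var g(X_j)\le1\}.
\]
Taylor expansion, equivalence of norms on polynomials, and duality give three facts.
\begin{itemize}
\item[Fact 1.] Under A, there is $m_j^K\in\Sp_K$ with $\|m_j-m_j^K\|_\infty\le CK^{-d}$.
\item[Fact 2.] Under B and D, $\|f\|_\infty^2\le C(1+|\M|K)\|f\|^2$ for $f\in\Sp_K(\M)$ and $|\M|\le s\log^2n$.
\item[Fact 3.] Under D, $\sum_{j\in\mathcal A}\chi_j(f)^2\le\lambda\var f$ if $|\mathcal A|\le s$. Under F, $\sum_{j=1}^p\chi_j(f)^2\le\Lambda\var f$.
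\end{itemize}

The \emph{minimum model size} $L^*$ of a class of models is the least $L$ for which some rule with $|\Mh|\le L$ has $P(\Ms\subset\Mh)\ge1/2$ throughout the class. A rule may be randomized and may use all parameters of the class. It may not use the law of $\bX$. Recall that $\rho^2=n^{-4d/(4d+1)}$ and $\tau^2=s(s/n)^{2d}$.

\subsection{Sure screening}

\begin{theorem}\label{t1}
Let $\delta\gg\max(\rho,\tau)$. Then $|\M_T|\le s\log^2n$, and $P(\Ms\subset\M_T)\to1$ uniformly over the models satisfying Conditions A--E.
\end{theorem}

The proof is a greedy approximation argument of a familiar kind. We need the theorem to locate the jump, and as the first stage of the augmented procedure.

\subsection{Unavoidable false selections}

The next theorem is our main result.

\begin{theorem}\label{t2}
Fix $\eta>0$. Suppose that either
\begin{itemize}
\item[(i)] $\delta\ll\tau$ and $L_n=\min\{p,\ n^{1-\eta}\Lambda\min(\tau^2/\delta^2,s)\}$, or
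\item[(ii)] $\delta\ll\rho$ and $L_n=p$.
\end{itemize}
Then every rule with $|\Mh|\le L$ satisfies
\[
\inf P(\Ms\subset\Mh)\le L/L_n+o(1),
\]
where the infimum is over the models satisfying all of Conditions A--G.
\end{theorem}

Part (ii) is Ingster's classical bound. Part (i) is new. Its designs have marginal densities and sparse eigenvalues that tend to one. Taking $\Lambda=p$ settles the class A--E, apart from the critical exponent.

\begin{corollary}\label{c1}
Under Conditions A--E, $s\le L^*\le s\log^2n$ for large $n$ if $\delta\gg\max(\rho,\tau)$. If $\delta\ll\max(\rho,\tau)$, a rule of size $L$ has worst-case success probability at most $L/p+o(1)$.
\end{corollary}

The term $\tau$ is the larger one when $a>2d(4d-1)/\{(2d+1)(4d+1)\}$. For $d=1$ this means $s\gg n^{2/5}$.

Dependence is essential to part (i). For pairwise independent covariates, Lemma~\ref{score} shows that the first round of Step 2 is already sure when $\delta^{2+1/d}\gg s/n$. For every $a<1$ this holds for some $\kappa>0$. In contrast, when $a\ge2d/(2d+1)$, part (i) applies for every $\kappa>0$.

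\subsection{Controlling the model size below the threshold}

Put
\[
\delta_0^2=\max\bigl\{\rho^2,\ \tau^2/\sqrt s,\ (\tau^2/\sqrt n)^{2d/(2d+1)}\bigr\}.
\]
We have $\delta_0\ll\tau$ whenever $\rho\ll\tau$ and $d\ge3/4$.

\begin{theorem}\label{t3}
Let $\delta_0\ll\delta\ll\tau$. Uniformly over the models satisfying Conditions A--G,
\[
P\bigl(\Ms\subset\M^+,\ |\M^+|\le\ell^C\Lambda n\tau^2/\delta^2\bigr)\to1 .
\]
\end{theorem}

Theorems \ref{t2} and \ref{t3} concern the same class, so they determine its minimum model size.

\begin{corollary}\label{c2}
Under Conditions A--G, if $\delta_0\ll\delta\ll\tau$, then
\[
L^*=n^{o(1)}\min\Bigl(p,\ \Lambda n\,\frac{\tau^2}{\delta^2}\Bigr).
\]
\end{corollary}

For example, let $d=2$, $s=n^{3/4}$, $\Lambda=2$, $p\ge n^2$ and $\delta^2=n^{-x}$. Then $L^*=n^{3/4+o(1)}$ for $0<x<1/4$, and $L^*=n^{3/4+x+o(1)}$ for $1/4<x<3/5$. The exponent jumps from $3/4$ to $1$ at $x=1/4$. Noise alone would cause no difficulty before $x=8/9$.

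With a marginal signal condition and bounded $\var Y$, the bound of Fan, Feng and Song (2011) has the form $\Lambda/\delta^2$. In the setting of Corollary~\ref{c2}, the dependence on $\Lambda$ and $\delta$ is the same, but the bound is multiplied by $n\tau^2$.

\section{The least favourable models}

Assume $\delta\ll\tau$. Fix $\beta\in(0,a)$ so small that $3d\beta<\eta$ and $n^{3d\beta}\ll\tau^2/\delta^2$. Set
\begin{gather*}
k=\lceil6/\beta\rceil,\quad w=\lfloor s/(2k)\rfloor,\quad K=\lceil n^{1+\beta}/s\rceil,\quad D=wK,\quad N=\lceil D\ell^4\rceil,\quad\gamma=\ell^{-6},\\
t=\lfloor\min(s/6,\ n^{-3d\beta}\tau^2/\delta^2)\rfloor,\qquad R=\lfloor\min\{(p-s)/(3t),\ \Lambda n\}\rfloor .
\end{gather*}
Then $D\asymp sK\asymp n^{1+\beta}$ and $3tR\ge(1-o(1))L_n$. The covariates form $k$ \emph{layers} $G_1,\dots,G_k$ of size $w$, and $R$ \emph{blocks} of $t$ triples each. Any remaining covariates are uniform and independent of everything else. The layers and one block will be active.

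The design is a mixture of $N$ distributions, called \emph{atoms}. The atoms $u=1,\dots,N$ have independent random labels.

\begin{enumerate}
\item[Step 1:] (Layers.) For each layer variable $j$, atom $u$ has independent uniform labels
\[
b_{uj}\in\{0,\dots,K-1\},\qquad\sigma_{uj}\in\{-1,1\},\qquad\phi_{uj}\in[0,1).
\]
Under atom $u$, draw one uniform $U\in[0,1)$ and set, for all layer variables,
\[
X_j=\frac{2b_{uj}+(1+\sigma_{uj})/2+\{U+\phi_{uj}\}}{2K}.
\]
Here $\{\cdot\}$ is the fractional part. So $X_j$ runs through one half of the interval $[b_{uj}/K,(b_{uj}+1)/K)$.

\item[Step 2:] (Blocks.) For each block $J$, atom $u$ has an independent label $\zeta_{uJ}$, distributed as $t^{-1/2}$ times a sum of $t$ fair signs. Under atom $u$, draw $t$ signs uniformly subject to having sum $\sqrt t\,\zeta_{uJ}$. For each sign, independently draw a triple uniformly from the triangle in $[0,1]^3$ on which $\sum_{i=1}^3(2x_i-1)$ equals that sign. Given the atom, the blocks are independent of each other and of the layers. Thus
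\begin{equation}\label{block}
t^{-1/2}\sum_{j\in\text{block }J}(2X_j-1)=\zeta_{uJ}.
\end{equation}
Given the sign $\pm1$, each coordinate of a triple has density $1\pm(2x-1)$. With a fair sign, the triple is uniform on $\{x_1+x_2+x_3\in\mathbb Z\}$, so its coordinates are pairwise independent and uniform.

\item[Step 3:] (Design.) Choose an atom uniformly and draw a point from it. Divide $[0,1]$ into $H=2Kn^3$ equal intervals. Replace each coordinate, independently, by a uniform point of the interval containing it. Call the resulting law $\nu$.

\item[Step 4:] (Masking.) Let $\mathcal T$ be the real trigonometric polynomials of period one and degree at most $r+1$, with the $L_2[0,1]$ inner product. The function $\psi(x)=\sin^{2r+2}(\pi x)$ lies in $\mathcal T$, and all its Fourier coefficients up to that degree are real and nonzero. Let $\tilde\psi\in\mathcal T$ have the reciprocal coefficients. For uniform $\phi$,
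\begin{equation}\label{repro}
E\bigl[\psi(\cdot+\phi)\,\langle\tilde\psi(\cdot+\phi),\xi\rangle\bigr]=\xi,\qquad\xi\in\mathcal T.
\end{equation}
Layer $h$ has $D$ \emph{cells} $(j,b)$, with $j\in G_h$ and $0\le b<K$. Define $\Psi_h:\mathbb R^D\to\mathcal T^N$ by
\[
(\Psi_hv)_u=w^{-1/2}\sum_{j\in G_h}v_{j,b_{uj}}\,\sigma_{uj}\,\psi(\cdot+\phi_{uj}),
\]
and define $\tilde\Psi_h$ in the same way from $\tilde\psi$. Let $\pi$ be the standard logistic density, and put
\[
\pi_z(v)=\pi(v)-\bar z\,\pi'(v)=\pi(v)\{1+\bar z\tanh(v/2)\},
\]
where $\bar z$ is $z$ clipped to $[-1/2,1/2]$. Given $J$, start from the constant functions $\xi_{0,u}=\zeta_{uJ}$. For $h=1,\dots,k$, set
\begin{equation}\label{chain}
z_h=\gamma\tilde\Psi_h^*\xi_{h-1},\qquad v_h\sim\bigotimes_{\text{cells }c}\pi_{z_{h,c}},\qquad\xi_h=\Psi_hv_h-\gamma\xi_{h-1}.
\end{equation}

\item[Step 5:] (Regression function.) Let $\psi_b(x)$ equal $-\psi(2Kx)$ on the left half of $[b/K,(b+1)/K)$, equal $\psi(2Kx)$ on the right half, and vanish elsewhere. With $\theta=2\delta\sqrt t\,\gamma^{-k}$, put
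\begin{equation}\label{reg}
\begin{split}
m(\mathbf x)={}&\sum_{h=1}^k\sum_{j\in G_h}\Bigl\{\frac{C_0}4(2x_j-1)+\frac{\theta(-\gamma)^{k-h}}{\sqrt w}\sum_bv_{h,(j,b)}\psi_b(x_j)\Bigr\}\\
&+2(-1)^k\delta\sum_{j\in\text{block }J}(2x_j-1).
\end{split}
\end{equation}
\end{enumerate}

Let $m^\circ$ be the sum of the terms $C_0(2x_j-1)/4$; it does not depend on $J$. Unfolding (\ref{chain}) and using (\ref{block}) shows that, at a point drawn from atom $u$,
\begin{equation}\label{oncurve}
m(\bX)=m^\circ(\bX)+\theta\,\xi_{k,u}(U).
\end{equation}

The idea is as follows. The tilt $z_h$ shifts $(\Psi_hv_h)_u$ by about $\gamma\xi_{h-1,u}$, and (\ref{chain}) subtracts that amount. The tilt is linear in the signs $\sigma_{uj}$, so atoms that are never sampled average out of it. On the sampled atoms, each layer therefore forgets all but a polynomially small part of its input. The coefficient of block $J$ shrinks only by the factor $\gamma=n^{-o(1)}$ per layer.

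\section{Discussion}

Away from the critical exponent, permission to keep $n$ variables rather than $s\log^2n$ does not lower the worst-case signal needed under Conditions A--E. Under a global eigenvalue bound and weak pairwise correlation, false selections do buy sensitivity, but only once there are more of them than observations.

Three questions remain open. First, for $\Lambda<p$ we have matched the lower bound only under Condition G and for $\delta\gg\delta_0$. The proof works with any correlation bound $\mu\ll\delta^2/\tau^2$ in place of $s^{-1/2}$, but we do not know whether such a bound can be dropped. Second, our results ignore factors $n^{o(1)}$, and they do not cover $\log p=n^c$. Third, the least favourable designs concentrate near lower dimensional sets, and their bivariate densities are not uniformly bounded. Eigenvalue and marginal density conditions permit this. Bounds on joint densities would exclude our construction and might change the answer.

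\section{Proofs}

We use two standard results.

\begin{lemma}[Tropp, 2012, Theorem 1.1]\label{chernoff}
Let $W_1,\dots,W_M$ be i.i.d.\ positive semidefinite $q\times q$ matrices with $\|W_i\|\le B$. If $EW_i=I$, then for $0<x\le1$,
\[
P\Bigl(\Bigl\|M^{-1}\sum_iW_i-I\Bigr\|>x\Bigr)\le2q\,e^{-Mx^2/(3B)}.
\]
If instead $B\le1$ and $\|\sum_iEW_i\|\le1$, then $P(\|\sum_iW_i\|\ge x)\le q2^{-x}$ for $x\ge6$.
\end{lemma}

\begin{lemma}[Vershynin, 2018, Theorem 4.6.1]\label{subg}
Let an $M\times q$ matrix have independent, centered, isotropic rows with bounded sub-Gaussian norm. With probability at least $1-2e^{-x^2}$, its $q$ singular values lie within $C(\sqrt q+x)$ of $\sqrt M$.
\end{lemma}

The next two lemmas are needed for Theorems \ref{t1} and \ref{t3}. For a set $\M$, let $g_\M$ be the residual of $m$ after $L_2(P)$ projection onto $\Sp_{K_0}(\M)$. Note that
\begin{equation}\label{small}
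\delta^2\gg\tau^2/s\ \Longrightarrow\ sK_1\ll n\text{ and }K_1\le K_0,\qquad\delta\gg\rho\ \Longrightarrow\ \sqrt{K_1}/n\ll\delta^2 .
\end{equation}

\begin{lemma}\label{score}
Assume A--E and $\delta^2\gg\tau^2/s$. Fix $\M$ with $|\M|\le sT$ and write $g=g_\M$. With probability at least $1-C\ell^{-3}$ there is $\hat g\in\Sp_{K_0}(\M)$ with $\|\hat g\|\le C\|g\|/\ell$ such that, for all $j$,
\[
c\,\chi_j(g-\hat g)^2-\Delta_g\le Q_j\le C\chi_j(g-\hat g)^2+\Delta_g,\qquad\Delta_g=\ell^C\,\frac{\sqrt{K_1}+K_1\|g\|^2}{n}.
\]
\end{lemma}

\noindent{\it Proof of Lemma \ref{score}.}
We have $(1+|\M|K_0)/n_0\le C\ell^{-5}$. Consider, in $L_2(P)$-orthonormal bases, the Gram matrices of $\Sp_{K_0}(\M)$ on both batches and of every $\Sp_{K_1}(\{j\})$ on the second. By Fact 2 and Lemma~\ref{chernoff}, all their eigenvalues lie in $[1/2,3/2]$, except with probability $O(\ell^{-3})$. We work on this event.

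Let $\hat g$ be the least squares fit of $g$ on the first batch. Since $g$ is orthogonal to $\Sp_{K_0}(\M)$, Fact 2 bounds the expectation of $\|\hat g\|^2$ on the event by $C\ell^{-5}\|g\|^2$. Markov's inequality gives the bound on $\hat g$.

Put $f=g-\hat g$, and let $\mathbf f$ be its values on the second batch. Given the covariates, $\mathbf e\sim N(\mathbf f,\Omega)$ with $\|\Omega\|\le4$. Tail bounds for Gaussian linear and quadratic forms give, with probability at least $1-1/p$,
\[
\bigl|n_0Q_j-\|P_j\mathbf f\|^2\bigr|\le\tfrac12\|P_j\mathbf f\|^2+C(\sqrt{K_1\ell}+\ell)\quad\text{for all }j.
\]

Let $\varphi_j$ be an orthonormal basis of the centered functions in $\Sp_{K_1}(\{j\})$, so that $\chi_j(f)=\|E\varphi_jf\|$. Write $\mathbb P$ for the average over the second batch. Then $\|P_j\mathbf f\|^2/n_0$ is within a factor two of $\|\mathbb P\varphi_jf-\mathbb P\varphi_j\,\mathbb Pf\|^2$. The Euclidean norm of $\varphi_j$ is at most $C\sqrt{K_1}$. Symmetrization and Hoeffding's inequality in Hilbert space (Pinelis, 1994) therefore give, conditionally on the first batch,
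\[
E\max_j\|(\mathbb P-E)\varphi_jf\|^2\le CK_1\ell\|f\|^2/n_0 .
\]
The same bound holds with $1$ in place of $f$, and $E(\mathbb Pf)^2\le\|f\|^2$. Markov's inequality completes the proof. $\Box$

\begin{lemma}\label{iter}
Assume A--E, $\delta\gg\rho$ and $\delta^2\gg\tau^2/s$. With probability $1-O(1/\ell)$,
\[
\lambda^{-1}\sum_{j\in\Ms\setminus\M_T}\var m_j\le\|g_{\M_T}\|^2\le C\tau_{K_0}^2 .
\]
\end{lemma}

\noindent{\it Proof of Lemma \ref{iter}.}
The batches are independent, so Lemma~\ref{score} holds in all rounds with probability $1-O(1/\ell)$. Consider a round with current set $\M$. Write $g=g_\M$ and $S=\Ms\setminus\M$. Condition D on $\Ms\cup\M$ gives
\begin{equation}\label{miss}
|S|\delta^2\le\sum_{j\in S}\var m_j\le\lambda\|g\|^2,
\end{equation}
which also proves the first inequality. By orthogonality, Fact 1 and Condition D,
\[
\|g\|^2=\cov(g,m)\le C\|g\|\bigl(\tau_{K_0}+|S|^{1/2}\delta/\ell\bigr)+\sum_{j\in S}\cov(g,m_j^{K_1}).
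\]
Suppose that $\|g\|$ exceeds a large multiple of $\tau_{K_0}$. Then (\ref{miss}) and the Cauchy--Schwarz inequality give $\sum_{j\in S}\chi_j(g)^2\ge c\|g\|^2$.

Let $\mathcal A$ hold the $|S|$ largest scores outside $\M$. These variables are recruited, and $\sum_{\mathcal A}Q_j\ge\sum_SQ_j$. By (\ref{small}) and (\ref{miss}), $|S|\Delta_g=o(\|g\|^2)$. By Fact 3, the sums of $\chi_j(\hat g)^2$ over $S$ and over $\mathcal A$ are $o(\|g\|^2)$. Lemma~\ref{score} now yields
\[
V:=\sum_{j\in\mathcal A}\chi_j(g)^2\ge c\|g\|^2 .
\]
Let $F$ be the sum over $j\in\mathcal A$ of the projections of $g$ onto $\Sp_{K_1}(\{j\})$. Then $EgF=V$ and $\|F\|^2\le\lambda V$. Since $K_1\le K_0$, $F$ belongs to the next fitting space. The next residual thus has squared norm at most $\|g\|^2-V/\lambda\le(1-c)\|g\|^2$.

The squared residual norm never increases and starts below $Cs$. It therefore reaches $C\tau_{K_0}^2$ within $C\log n$ rounds. $\Box$

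\bigskip
\noindent{\it Proof of Theorem \ref{t1}.}
We have $\tau_{K_0}^2\le\ell^C\tau^2\ll\delta^2$. By Lemma~\ref{iter} and Condition C, $\Ms\setminus\M_T$ is empty with probability tending to one. $\Box$

\bigskip
The following three lemmas are needed for Theorem~\ref{t2}. They use the notation of Section 4. We call a quantity \emph{negligible} if it is $o(n^{-C})$ for every $C$.

\begin{lemma}\label{design}
With probability tending to one over the labels, $\nu$ satisfies Conditions B, D, F and G.
\end{lemma}

\noindent{\it Proof of Lemma \ref{design}.}
For $F=f_0+\sum_jf_j(x_j)$, with $f_0$ constant and $\int f_j=0$, write $|F|^2=f_0^2+\sum_j\int f_j^2$. We compare $E_\nu F^2$ with $|F|^2$. The remaining independent covariates contribute equally to both and may be ignored. Suppose first that each $f_j$ is constant on the $H$ intervals of Step 3.

The quadratic forms $E(F^2|u)$ are i.i.d.\ in $u$. After averaging over the labels of an atom, the coordinates are pairwise independent and uniform. So each form has mean $|F|^2$. Given the atom, each coordinate has density at most $2K$. Hence $E(F^2|u)\le(1+2K|\mathcal A|)|F|^2$ when $F$ involves only the coordinates in $\mathcal A$. For a fixed $\mathcal A$ with $1\le|\mathcal A|\le s$, Lemma~\ref{chernoff} gives, with probability at least $1-p^{-3}$,
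\begin{equation}\label{local}
\bigl|E_\nu F^2-|F|^2\bigr|\le C(|\mathcal A|K\ell/N)^{1/2}|F|^2\le C(|\mathcal A|/s)^{1/2}\ell^{-3/2}|F|^2
\end{equation}
for all such $F$. Apply this to every pair of coordinates, to every block, and to the union of the layers. The pairs show that the marginal densities are uniformly $1+o(1)$ and that all correlations are $o(s^{-1/2})$.

Now write $F=F_0+\sum_JF_J$, where $F_0$ contains the constant and the layers, and $F_J$ belongs to block $J$. By Step 2,
\[
E(F_J|u)=c_J\zeta_{uJ},\qquad c_J=t^{-1/2}\sum_{j\in\text{block }J}\int f_j(x)(2x-1)\,dx,\qquad c_J^2\le|F_J|^2 .
\]
Let $Z=(\zeta_{uJ})$, with columns $Z_J$, and put $\mathbf c=(c_J)$ and $\mathbf y=(E(F_0|u))_u$. Conditional independence given the atom yields
\[
E_\nu F^2=E_\nu F_0^2+\sum_JE_\nu F_J^2+\frac1N\Bigl(2\mathbf y^TZ\mathbf c+\|Z\mathbf c\|^2-\sum_Jc_J^2\|Z_J\|^2\Bigr).
\]
The vector $\mathbf y$ depends only on $f_0$ and the averages of the $f_j$ over half-cells. It thus lies in a subspace of dimension at most $1+2sK$ that is independent of $Z$. Also $\|\mathbf y\|^2\le NE_\nu F_0^2$.

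The entries of $Z$ are i.i.d., centered, of variance one and uniformly sub-Gaussian. Apply Lemma~\ref{subg} to every column submatrix of $Z$, and to the transpose of its projection onto that subspace. There are at most $p^{R'}$ submatrices with $R'$ columns. With probability tending to one, for all $R'$ and all $F$ involving at most $R'$ blocks, we get
\[
\bigl|E_\nu F^2-|F|^2\bigr|\le\{o(1)+C(x+x^2)\}|F|^2,\qquad x^2=(sK+R'\ell)/N .
\]
For $R'\le s\log^2n$ we have $x\to0$, and minimizing over $f_0$ gives D. For $R'=R\le\Lambda n$ we have $x^2=o(\Lambda)$, which gives F because $\Lambda\ge2$.

A general $f_j$ is a step function as above plus a function with mean zero on each of the $H$ intervals. By Step 3, these remainders are centered, and uncorrelated with each other and with all the step functions. So D, F and G extend to all $f_j$. $\Box$

\bigskip
For a set $\mathcal I$ of atoms, define the \emph{restricted chain} by (\ref{chain}) with the atoms outside $\mathcal I$ deleted. Its operators are $\Psi_{h,\mathcal I}$ and $\tilde\Psi_{h,\mathcal I}$. It uses only the labels of the atoms in $\mathcal I$.

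\begin{lemma}\label{restrict}
Start (\ref{chain}) from $\xi_{0,u}=\zeta_{uJ}$ or from $\xi_0=0$.
\begin{itemize}
\item[(i)] Except with negligible probability, $\|\xi_{h,u}\|\le\ell^2$ and $|v_{h,c}|\le\ell^2$ for all $h,u,c$.
\item[(ii)] Uniformly in $\mathcal I$, the joint law of the labels in $\mathcal I$ and $(\xi_{h,u})_{h\le k,\,u\in\mathcal I}$ is at negligible total variation distance from its law under the restricted chain.
\end{itemize}
\end{lemma}

\noindent{\it Proof of Lemma \ref{restrict}.}
The bound on $v_{h,c}$ follows from $\pi_z\le2\pi$, and the bound on $\xi_0$ from Hoeffding's inequality. We proceed by induction on $h$. Condition on the block labels and on everything in the earlier layers, and suppose that $\max_u\|\xi_{h-1,u}\|\le\ell^2$. The labels of layer $h$ are still independent and uniform. For a cell $c=(j,b)$,
\begin{equation}\label{tilt}
z_c=\gamma w^{-1/2}\sum_{u:\,b_{uj}=b}\sigma_{uj}\langle\tilde\psi(\cdot+\phi_{uj}),\xi_{h-1,u}\rangle .
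\end{equation}
Each term is at most $C\gamma\ell^2w^{-1/2}$ in size. Except with negligible probability, there are at most $2N/K\le3w\ell^4$ terms. Given the $b_{uj}$ and $\phi_{uj}$, the sum is then sub-Gaussian with scale $C\gamma\ell^4=C\ell^{-2}$. Since $|z_c|\le n^C$ always, $E(|z_c|-1/2)_+$ is negligible.

Let $\mathcal G$ be generated by all $b_{uj}$ and $\phi_{uj}$ in layer $h$, and by the signs $\sigma_{uj}$ of that layer with $u\in\mathcal I$. Each sign enters exactly one $z_c$. Given $\mathcal G$, the coordinates $v_{h,c}$ are therefore independent. Since $\pi_z$ is affine in $\bar z$, their densities are $\pi_{z_c'}$ with $z_c'=E(\bar z_c|\mathcal G)$. The tilt of the restricted chain is $z_c^{\mathcal I}=E(z_c|\mathcal G)$. By Jensen's inequality,
\[
\|\pi_{z'_c}-\pi_{z_c^{\mathcal I}}\|_1\le\bigl|z_c'-\overline{z_c^{\mathcal I}}\bigr|\le2E\{(|z_c|-1/2)_+\,|\,\mathcal G\}.
\]
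Sum over the $D$ cells and take expectations. Step $h$, observed on $\mathcal I$, can thus be replaced by the restricted step at negligible cost. This is the induction step for (ii).

Use this replacement with $\mathcal I=\{u\}$. Given the labels of $u$, the $w$ coefficients entering $(\Psi_hv_h)_u$ are then independent and sub-exponential. Their means are $O(\gamma\ell^2w^{-1/2})$, because $\pi_z$ has mean $\bar z$. Bernstein's inequality in the finite dimensional space $\mathcal T$ gives $\|(\Psi_hv_h)_u\|\le C\ell$, except with negligible probability. A union bound over $u$ completes the induction for (i). $\Box$

\begin{lemma}\label{forget}
Let $|\mathcal I|\le n$. The restricted chains $\xi$ and $\xi'$ started from $(\zeta_{uJ})_{u\in\mathcal I}$ and from $0$ can be coupled, with the same labels, so that
\[
\sum_{u\in\mathcal I}\|\xi_{k,u}-\xi'_{k,u}\|^2\le n^{-3}\ell^4
\]
with probability tending to one, uniformly in $\mathcal I$ and $J$.
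\end{lemma}

\noindent{\it Proof of Lemma \ref{forget}.}
Generate $v_{h,c}$ and $v'_{h,c}$ from the same uniform variable $y$, through the quantile function $q(z,y)$ of $\pi_z$. For $|z|<1/2$, the distribution function of $\pi_z$ is $\int_{-\infty}^v\pi-z\pi(v)$. Hence
\[
\frac{\partial q}{\partial z}=\frac1{1+z\tanh(q/2)}=1+O(|z|).
\]
By Lemma~\ref{restrict}, both chains stay bounded by $\ell^2$. Since $\beta<a$, every cell contains at most $2n/K$ atoms of $\mathcal I$. Hoeffding's inequality in (\ref{tilt}) then bounds all restricted tilts by $C\gamma\ell^3(n/D)^{1/2}\le n^{-\beta/2}$. These three statements fail only with negligible probability.

Put $x_h=\xi_h-\xi_h'\in\mathcal T^{\mathcal I}$, $\Psi=\Psi_{h,\mathcal I}$ and $\tilde\Psi=\tilde\Psi_{h,\mathcal I}$. The mean value theorem gives
\begin{equation}\label{contract}
x_h=\gamma(\Psi\tilde\Psi^*-I)x_{h-1}+\gamma\Psi\mathbf E\tilde\Psi^*x_{h-1},
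\end{equation}
where $\mathbf E$ is diagonal and $\|\mathbf E\|\le Cn^{-\beta/2}$. The vector $x=x_{h-1}$ is independent of the labels of layer $h$, and we condition on it. We have
\[
(\Psi\tilde\Psi^*x)_u=\frac1w\sum_{j\in G_h}\ \sum_{u'\in\mathcal I:\,b_{u'j}=b_{uj}}\sigma_{uj}\sigma_{u'j}\,\psi(\cdot+\phi_{uj})\langle\tilde\psi(\cdot+\phi_{u'j}),x_{u'}\rangle .
\]
By (\ref{repro}), the terms with $u'=u$ form an average of $w$ independent elements with mean $x_u$ and norm at most $C\|x_u\|$. The other terms are centered and uncorrelated, and each is present with probability $1/K$. Therefore
\[
E\|(\Psi\tilde\Psi^*-I)x\|^2\le C\Bigl(\frac1w+\frac nD\Bigr)\|x\|^2\le Cn^{-\beta}\|x\|^2 .
\]
Similarly $E\|\tilde\Psi^*x\|^2\le C\|x\|^2$. Finally, $\Psi^*\Psi$ is a sum of $|\mathcal I|$ i.i.d.\ positive semidefinite matrices, each with trace $\|\psi\|^2\le1$ and mean $\|\psi\|^2D^{-1}I$. By Lemma~\ref{chernoff}, $\|\Psi\|^2\le C\ell$ with probability tending to one.

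Markov's inequality in (\ref{contract}) now gives $\|x_h\|\le n^{-\beta/3}\|x_{h-1}\|$ with probability tending to one. The number $k\ge6/\beta$ is fixed and $\|x_0\|^2\le n\ell^4$. The lemma follows. $\Box$

\bigskip
\noindent{\it Proof of Theorem \ref{t2}.}
We first prove (i). We check that the model $(\nu,m)$ satisfies A--G with probability tending to one. Lemma~\ref{design} covers the design. By Lemma~\ref{restrict}(i), the norms in Condition A of each sum over $b$ in (\ref{reg}), with its coefficient, are at most $C\theta w^{-1/2}K^d\ell^2$. This tends to zero, since
\[
\theta^2K^{2d}/w\le\ell^C\,n^{-3d\beta}\tau^2\cdot n^{2d\beta}(n/s)^{2d}/s=\ell^Cn^{-d\beta}.
\]
So A holds, $\theta^2\le n$, and each layer component has variance bounded away from zero. Each component in block $J$ has variance $(4/3+o(1))\delta^2$. There are $kw+3t\le s$ active variables, so C holds.

Let $P_J$ be the law of the sample, averaged over the labels and the $v_h$. Let $u_i$ and $U_i$ be the atom and the uniform variable of observation $i$, and put $\mathcal I=\{u_1,\dots,u_n\}$. The covariates depend on the labels only through those in $\mathcal I$. The components are $CK$-Lipschitz, so the perturbation in Step 3 changes $m$ and $m^\circ$ by $O(sK/H)=O(n^{-2})$. By (\ref{oncurve}),
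\[
Y_i=m^\circ(\bX_i)+\theta\,\xi_{k,u_i}(U_i)+O(n^{-2})+\varepsilon_i .
\]
By Lemma~\ref{restrict}(ii), we may replace $\xi$ by the restricted chain on $\mathcal I$.

Let $P_0$ be the law with the same covariates and responses $m^\circ(\bX_i)+\theta\xi'_{k,u_i}(U_i)+\varepsilon_i$. It does not depend on $J$. Under the coupling of Lemma~\ref{forget}, with probability tending to one, the two vectors of mean responses are at squared distance at most
\[
C\theta^2n\cdot n^{-3}\ell^4+Cn^{-3}=o(1).
\]
The noise is standard Gaussian, so $P_J$ and $P_0$ are at total variation distance $o(1)$, uniformly in $J$.

A set of size $L$ contains at most $L/(3t)$ blocks. Hence
\[
\frac1R\sum_{J=1}^RP_J(\text{block }J\subset\Mh)\le\frac1R\sum_{J=1}^RP_0(\text{block }J\subset\Mh)+o(1)\le\frac L{3tR}+o(1).
\]
The infimum in the theorem is at most the left side plus $o(1)$. We may assume $L\le L_n$, and $3tR\ge(1-o(1))L_n$. This proves (i).

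For (ii), take independent uniform covariates and one active variable $j$. Use the functions $\psi_b$ with $K=\lfloor\delta^{-1/d}/\ell\rfloor$, and put $m_j=f_v=\delta\|\psi\|^{-1}\sum_bv_b\psi_b$ with fair signs $v_b$. Conditions A--G hold. The likelihood ratio of this mixture against $m=0$ has second moment
\[
E_{v,v'}\Bigl(\int e^{f_vf_{v'}}\Bigr)^n\le E_{v,v'}\exp\bigl(n\delta^2v^Tv'/K+Cn\delta^4\bigr)\le\exp\Bigl(\frac{n^2\delta^4}{2K}+Cn\delta^4\Bigr).
\]
This tends to one when $\delta\ll\rho$. Averaging over $j$ as above proves (ii). $\Box$

\bigskip
\noindent{\it Proof of Theorem \ref{t3}.}
Since $\delta\gg\delta_0$, Lemmas \ref{score} and \ref{iter} apply. Condition on a set $\M_T$ satisfying Lemma~\ref{iter}. Let $f=g-\hat g$ be the function in Lemma~\ref{score} for Step 4. Then $\|f\|\le C\tau_{K_0}$. The definition of $\delta_0$ gives
\begin{equation}\label{range}
K_1\tau^2/\sqrt n\ll\delta^2,\qquad\Delta_g\ll\delta^2 .
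\end{equation}

We first bound the error of $\hat\omega_{jK}$. Let $W=\frac12(\Delta B_j^{K_1})(\Delta B^K)^T$, let $W'$ be an independent copy, and put $A=EW$. Then $\|A\|_F^2=\omega_{jK}$. We have $\|\Delta B_j^{K_1}\|^2\le CK_1$, and $\|\cov(B^K)\|\le2\lambda$ by B and D. Hence
\[
E\langle A,W\rangle^2\le CK_1\omega_{jK},\qquad E\langle W,W'\rangle^2\le CK_1^2|\M_T|K .
\]
Each inner product in Step 3 is therefore unbiased, with variance at most $CK_1\omega_{jK}/n_0+CK_1^2|\M_T|K/n_0^2$. By Chebyshev's inequality and the binomial tail bound for a median, with probability at least $1-e^{-c\ell^2}$,
\[
|\hat\omega_{jK}-\omega_{jK}|\le\omega_{jK}/3+CK_1(|\M_T|K)^{1/2}/n_0 .
\]
There are $O(\ell)$ resolutions $K$, so this holds for all $j$ and $K$ with probability tending to one. The last term times $\tau_K^2$ is largest at $K=K_0$, where it is $o(\delta^2/\ell^4)$ by (\ref{range}). Thus
\begin{equation}\label{flag}
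\tau_K^2\omega_{jK}\ge\frac{2\delta^2}{\ell^4}\ \Longrightarrow\ \tau_K^2\hat\omega_{jK}\ge\frac{\delta^2}{\ell^4}\ \Longrightarrow\ \tau_K^2\omega_{jK}\ge\frac{\delta^2}{2\ell^4}.
\end{equation}

Next we show that $\Ms\subset\M^+$. Put $S=\Ms\setminus\M_T$ and decompose
\[
f=\sum_{i\in S}m_i+\sum_{K=K_0}^{K_*}f_K+f_\infty ,
\]
where the middle sum is dyadic. Here $f_\infty$ is the sum of $m_i-m_i^{K_*}$ over $i\in\Ms\cap\M_T$. For $K>K_0$, $f_K$ is the sum of $m_i^K-m_i^{K/2}$ over the same $i$. The remainder $f_{K_0}$ lies in $\Sp_{K_0}(\M_T)$.

By Fact 1, Condition D and Lemma~\ref{iter}, $\var f_K\le C\tau_K^2$ for every $K$, and $\var f_\infty\le C\delta^2/\ell^2$. By B and D, $f_K$ equals a constant plus $v^TB^K$ with $\|v\|\le C\tau_K$. Consequently $\chi_j(f_K)\le C\tau_K\omega_{jK}^{1/2}$.

Suppose that $j\in S$ is not selected by its dependence scores. By (\ref{flag}),
\[
\sum_K\chi_j(f_K)+\chi_j(f_\infty)\le C\delta/\ell .
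\]
By Conditions C and G and Lemma~\ref{iter},
\[
\sum_{i\in S\setminus\{j\}}\chi_j(m_i)\le s^{-1/2}\sum_{i\in S}\frac{\var m_i}{\delta}\le\frac{C\tau_{K_0}^2}{\delta\sqrt s}=o(\delta).
\]
Fact 1 gives $\chi_j(m_j)\ge(1-o(1))\delta$. Hence $\chi_j(f)\ge\delta/2$. Lemma~\ref{score} then gives $Q_j\ge c\delta^2\ge\delta^2/\ell$, so $j\in\M^+$.

It remains to count. A variable with $Q_j\ge\delta^2/\ell$ has $\chi_j(f)^2\ge c\delta^2/\ell$. By Fact 3 there are at most $\ell^C\Lambda\tau^2/\delta^2$ of these. Applying Fact 3 to each coordinate of $B^K$ gives $\sum_j\omega_{jK}\le C\Lambda|\M_T|K$. By (\ref{flag}), the dependence scores select at most
\[
\frac{C\ell^4\Lambda|\M_T|}{\delta^2}\sum_{K\ge K_0}sK^{1-2d}\le\ell^C\,\frac{\Lambda\,sK_0\,\tau_{K_0}^2}{\delta^2}\le\ell^C\Lambda n\,\frac{\tau^2}{\delta^2}
\]
variables. The dyadic sum converges because $d>1/2$. Finally $|\M_T|\le n$. $\Box$

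\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. {\it Ann. Statist.} {\bf 40}, 2667--2696.

Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. {\it J. Amer. Statist. Assoc.} {\bf 106}, 544--557.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\it J. Roy. Statist. Soc. B} {\bf 70}, 849--911.

Gayraud, G. and Ingster, Yu. (2012). Detection of sparse additive functions. {\it Electron. J. Statist.} {\bf 6}, 1409--1448.

Guo, Z. and Zhang, C.-H. (2019). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. arXiv:1904.12897.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. {\it Math. Methods Statist.} {\bf 2}.

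Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. {\it Advances in Neural Information Processing Systems} {\bf 31}.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. {\it Ann. Probab.} {\bf 22}, 1679--1706.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In {\it Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421. IMS.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} {\bf 12}, 389--434.

Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. {\it Bernoulli} {\bf 24}, 3683--3710.

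Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. {\it J. Amer. Statist. Assoc.} {\bf 104}, 1512--1524.

Zhang, N., Jiang, W. and Lan, Y. (2018). On the sure screening properties of iteratively sure independence screening algorithms. arXiv:1812.01367.

Zhong, W., Duan, S. and Zhu, L. (2020). Forward additive regression for ultrahigh-dimensional nonparametric additive models. {\it Statist. Sinica} {\bf 30}, 175--192.

Zhu, H. (2026). Ultra-high-dimensional spot support screening in continuous-time regression. arXiv:2608.08582.

\endgroup
\end{document}
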